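# A ONE-TERM SINGULAR EXPANSION ON LIPSCHITZ AND NTA DOMAINS AND OPTIMAL CONTROL WITH POINTWISE GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the homogeneous Dirichlet problem for a symmetric second order elliptic operator with Lipschitz coefficients on a bounded Lipschitz domain, or more generally an NTA domain, in $\mathbb R^n$. We show that a single positive function $s$ carries all singularities of the gradient: for every right hand side in $L^p$, $p>n$, the field $\nabla u-(u/s)\nabla s$ is Hölder continuous up to the boundary and vanishes there. The Lipschitz constant of the domain need not be small. For data in divergence form, the same field satisfies $L^t$ estimates for all $2\le t<\infty$.

We apply this to optimal control with a pointwise bound on the gradient of the state. Under a Slater condition we obtain, on all these domains, a necessary and sufficient optimality condition with a measure as multiplier. It becomes an adjoint system if the right hand sides with Lipschitz solutions form a closed subspace of each $L^p$, $p>n$. We verify this for convex domains, curvilinear Lipschitz polyhedra and the von Koch snowflake and, in the case of the Laplacian, for piecewise smooth Lipschitz domains whose faces have bounded curvature.

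**Key words.** first order state constraints, Lipschitz domains, singular functions, monotonicity formula, optimality conditions

**AMS subject classifications.** 35B65, 35J25, 49K20, 49N60

## 1. Introduction

Pointwise bounds on the gradient of the state model limits on stresses or heat fluxes. They matter most near irregular parts of the boundary, which is where the state equation fails to provide a bounded gradient.

On $C^{1,1}$ domains, optimality conditions for such problems are due to Casas and Fernández [7]; discretizations are analyzed in [10, 21]. Wollner [24] treated polygons and, under restrictions on the edge angles, polyhedra. His starting point is that, slightly above the Lipschitz level, the expansion of the state at a corner [9, 14] has at most one singular term, which the constraint then removes. Curved domains and variable coefficients are left open in [24, Remark 1.1], because singular exponents may cross [8]. On a general Lipschitz domain there are no such exponents at all. We show that the one-term structure nevertheless persists.

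The closest results known to us are the following. Asymptotic formulas at a Lipschitz boundary were obtained by Kozlov and Maz'ya [18] for small Lipschitz constants; see also [23] for flat parabolic domains. On arbitrary Lipschitz and NTA domains, the boundary Harnack principle [5, 16] gives Hölder continuity of quotients of homogeneous solutions, but with an unspecified exponent that does not yield a gradient bound. Its versions with a right hand side [2, 22] restrict the Lipschitz constant or the data, and fail without such restrictions. Finally, Jerison and Kenig [17] showed that the $W^{1,t}$ estimate fails on suitable Lipschitz domains for each $t>3$ if $n\ge3$, and for each $t>4$ if $n=2$.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain. Write $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$ and $\Omega_\rho(\xi)=\Omega\cap B_\rho(\xi)$. Except in Proposition 2.5, we assume that $\Omega$ is nontangentially accessible (NTA). This means that there are $M\geq 2$ and $R_0>0$ with the following properties.

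* **(D1)** Any $x,x'\in\Omega$ are joined by a curve of length at most $M|x-x'|$ whose points $y$ satisfy $M\,d(y)\ge\min(|y-x|,|y-x'|)$.
* **(D2)** For $\xi\in\partial\Omega$ and $\rho\le R_0$, both $\Omega_\rho(\xi)$ and $B_\rho(\xi)\setminus\overline\Omega$ contain a ball of radius $\rho/M$.

Every bounded Lipschitz domain is NTA. Let $L=-\operatorname{div}(A\nabla\,\cdot\,)$, where $A$ is symmetric, bounded, uniformly elliptic and Lipschitz on $\mathbb R^n$. We denote by $u_f\in H^1_0(\Omega)$ the solution of $Lu=f$, and extend functions on $\Omega$ by zero. The control problem is

$$
\min_{q\in L^r(\Omega)}\ \hat J(q)=\frac12\|u_q-u^d\|_2^2+\frac\alpha r\|q\|_r^r
\quad\text{subject to}\quad |\nabla u_q|^2\le\psi,\quad a\le q\le b\quad\text{a.e. in }\Omega. \tag{1.1}
$$

Here $u^d\in L^2(\Omega)$, $\alpha,\psi>0$, $2\le r<\infty$ and $-\infty\le a<b\le\infty$. If $r>n$ we set $p=r$. Otherwise we require $a$ and $b$ to be finite and fix any $p\in(n,\infty)$. Thus $Q^{\rm ad}=\{q\in L^r(\Omega)\mid a\le q\le b\}$ lies in $L^p(\Omega)$. For $t>n$ we put

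$$I_t=\{f\in L^t(\Omega)\mid \nabla u_f\in L^\infty(\Omega)\}.$$

Fix a nonzero $g\in C_c^\infty(\Omega)$ with $g\ge0$. Our *singular function* is $s=u_g$. It is positive in $\Omega$ and satisfies $Ls=0$ near $\partial\Omega$. We define

$$\nabla_s u=\nabla u-\frac us\,\nabla s=s\,\nabla\Big(\frac us\Big).$$

The Hölder exponent of $\nabla_s u$ will be governed by

$$\kappa=\inf\Big\{\frac{|E\setminus\Omega|}{|E|}\ \Big|\ E=\xi+A(\zeta)^{1/2}B_\rho(0),\ \ \xi,\zeta\in\partial\Omega,\ \ 0<\rho\le R_0\Big\}.$$

By (D2), $0<\kappa<1$. For the Laplacian, $\kappa$ is the lower bound for the volume density of the complement at boundary points.

**Remark 1.1.** Our main tool is the monotonicity formula of Alt, Caffarelli and Friedman [3]. Its improvement in the presence of a thick zero set goes back to [1], and its use for bounding a gradient on a nodal set is familiar from shape optimization [4]. What we exploit is that *every* point $x\in\Omega$ lies on the nodal set of $u-cs$ for $c=u(x)/s(x)$, and that the gradient of this function at $x$ is $\nabla_su(x)$.

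Section 2 contains the expansion. In Section 3 we describe $I_p$ and prove its closedness under geometric assumptions. Section 4 gives the optimality conditions.

## 2. Singular Expansion

Our principal result is the following. Constants may depend on $\Omega$, $A$, $g$ and the exponents, but not on points, radii or right hand sides.

**Theorem 2.1.** *Let $\Omega$ be a bounded NTA domain and let $L$ be as above. Let $n<p<\infty$, $0<\gamma<\kappa$ and $\gamma\le1-n/p$.*

*(a) For $f\in L^p(\Omega)$, $\xi\in\partial\Omega$ and $\rho>0$ there is a number $c=c(f,\xi,\rho)$ with*
$$\sup_{\Omega_\rho(\xi)}|u_f-cs|\le C\rho^{1+\gamma}\|f\|_p. \tag{2.1}$$

*(b) For $f\in L^p(\Omega)$, the field $\nabla_su_f$ extends continuously by zero to $\partial\Omega$, and*
$$\|\nabla_su_f\|_{C^{0,\gamma}(\overline\Omega)}\le C\|f\|_p. \tag{2.2}$$

*(c) If $2\le t<\infty$, $F\in L^t(\Omega)^n$ and $u\in H_0^1(\Omega)$ solves $Lu=\operatorname{div}F$, then $\|\nabla_su\|_t\le C\|F\|_t$.*

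We first collect the classical facts that we need. When $\xi\in\partial\Omega$ is fixed, we write $|v|_\rho=\sup_{\Omega_\rho(\xi)}|v|$. We also set $L_\zeta=-\operatorname{div}(A(\zeta)\nabla\,\cdot\,)$ for $\zeta\in\partial\Omega$.

Let $v,h\in H^1_0(\Omega)$ be bounded in $\Omega_R(\xi)$ and satisfy $Lv=Lh=0$ and $h>0$ there. After decreasing $R_0$ if necessary, there is a fixed $K\ge2$ such that for $R\le R_0$

$$|h|_\rho\le C_\varepsilon\, h(y)\qquad\text{if }\rho\le R/K,\quad y\in\Omega_\rho(\xi),\quad d(y)\ge\varepsilon\rho, \tag{2.3}$$

$$|v|\le C\,\frac{|v|_R}{|h|_{R/K}}\;h\qquad\text{in }\Omega_{R/K}(\xi). \tag{2.4}$$

These are the Carleson estimate, combined with a Harnack chain, and the boundary Harnack principle [5, 15, 16]. For $v$ of variable sign, (2.4) follows by majorizing $|v|$ by the solution in $\Omega_R(\xi)$ with boundary values $|v|$. Both estimates also hold for $L_\zeta$, uniformly in $\zeta$.

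We further use Hardy's inequality $\|u/d\|_2\le C\|\nabla u\|_2$ on $H^1_0(\Omega)$, which holds by (D2), and the standard estimates of [13, Chapters 8 and 9]. Among them are $\|u_f\|_\infty+\|\nabla u_f\|_2\le C\|f\|_p$ and, for $u\in H_0^1(\Omega)$,

$$|u|_\rho\le C\big(\rho^{-n/2}\|u\|_{L^2(\Omega_{2\rho}(\xi))}+\rho^{2-n/p}\|Lu\|_{L^p(\Omega_{2\rho}(\xi))}\big). \tag{2.5}$$

The proof of Theorem 2.1 rests on three lemmas. The first shows that a solution has a small gradient at any zero close to the boundary.

**Lemma 2.2.** *Let $x\in\Omega$ and $d(x)\le R\le R_0$. Let $w\in H^1_0(\Omega)$ be a bounded solution of $L_\zeta w=0$ in $\Omega\cap B_R(x)$ with $w(x)=0$. Then*
$$|\nabla w(x)|\le \frac CR\Big(\frac{d(x)}R\Big)^{\kappa}\sup_{B_R(x)}|w|.$$

*Proof.* A linear change of variables reduces the claim to $L_\zeta=-\Delta$, at the cost of bounded factors in $R$ and $d=d(x)$. By the interior gradient estimate we may assume $d<R/2$. We may also assume $\nabla w(x)\ne0$.

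The functions $w^\pm$ are continuous and subharmonic in $B_R(x)$. Put

$$e_\pm(\rho)=\int_{B_\rho(x)}\frac{|\nabla w^\pm(y)|^2}{|y-x|^{n-2}}\,dy,\qquad \Phi(\rho)=\rho^{-4}e_+(\rho)\,e_-(\rho).$$

Since $w$ is smooth near $x$, we have $\Phi(0+)=c_n|\nabla w(x)|^4$ with $c_n>0$. By [3, Lemma 5.1 and its proof], $e_\pm(R/2)\le C\sup_{B_R(x)}|w|^2$ and

$$\rho\, e_\pm'(\rho)\ge2\nu_\pm(\rho)\,e_\pm(\rho)\qquad\text{for a.e. }\rho<R.$$

Here $\nu_\pm\ge0$ is such that $\nu_\pm(\nu_\pm+n-2)$ is the first Dirichlet eigenvalue of $\{y\in \mathbb S^{n-1}\mid \pm w(x+\rho y)>0\}$. If $S_\pm$ denotes the relative measure of this set, the Friedland–Hayman inequality [12] gives $\nu_\pm\ge2(1-S_\pm)$.

Let $\omega(\rho)$ be the relative measure of $\partial B_\rho(x)\setminus\Omega$ in $\partial B_\rho(x)$. Then $S_++S_-\le1-\omega$, and hence

$$\rho\,\Phi'(\rho)/\Phi(\rho)\ge2(\nu_++\nu_-)-4\ge4\,\omega(\rho).$$

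The density $D(\rho)=|B_\rho(x)\setminus\Omega|/|B_\rho(x)|$ satisfies $\omega=D+\rho D'/n$. For $\rho>d$, the ball $B_\rho(x)$ contains a ball of radius $\rho-d$ centered on $\partial\Omega$. Thus $D(\rho)\ge\kappa(1-d/\rho)^n\ge\kappa-nd/\rho$, and

$$\int_d^{R/2}\omega(\rho)\,\frac{d\rho}\rho\ge\kappa\log\frac R{2d}-n-1.$$

Integrating the inequality for $\Phi$ gives

$$\Phi(0+)\le\Phi(d)\le C(d/R)^{4\kappa}\,\Phi(R/2)\le C(d/R)^{4\kappa}R^{-4}\sup_{B_R(x)}|w|^4.\qquad\square$$

**Lemma 2.3.** *Let $v,h$ be as in (2.4), for the operator $L_\zeta$. For every $\rho\le R/K$ there is a number $c$ such that*
$$|c|\,|h|_{R/K}\le C|v|_R,\qquad |v-ch|_\rho\le C(\rho/R)^{1+\kappa}|v|_R .$$

*Proof.* We may assume $\rho\le\varepsilon R$ for a small fixed $\varepsilon$, since otherwise $c=0$ will do.

For $y\in\Omega_{R/2K}(\xi)$ consider $w=v-(v/h)(y)\,h$. It vanishes at $y$, and $|w|_{R/K}\le C|v|_R$ by (2.4). Lemma 2.2 in $B_{R/2K}(y)$ therefore yields

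$$h(y)\,|\nabla(v/h)(y)|=|\nabla w(y)|\le C\,d(y)^\kappa R^{-1-\kappa}|v|_R. \tag{2.6}$$

Choose $x'\in\Omega_\rho(\xi)$ with $d(x')\ge\rho/M$, and set $c=(v/h)(x')$. The bound on $c$ follows from (2.4).

Given $x\in\Omega_\rho(\xi)$, let $\Gamma$ be the curve from $x$ to $x'$ provided by (D1). Its length is at most $2M\rho$. Let $y\in\Gamma$. If $|y-x'|\le\rho/2M$, then $d(y)\ge\rho/2M$. Otherwise $Md(y)\ge\min(|y-x|,\rho/2M)$. In both cases $|y-x|\le4M^3d(y)$.

Apply (2.3) at a boundary point nearest to $y$, with radius $(4M^3+2)d(y)$. This gives $h(x)\le Ch(y)$. For small $\varepsilon$, the balls needed here lie in $B_R(\xi)$, and $\Gamma\subset\Omega_{R/2K}(\xi)$. By (2.6),

$$|v(x)-ch(x)|\le h(x)\int_\Gamma|\nabla(v/h)|\le C\int_\Gamma h\,|\nabla(v/h)|\le C(\rho/R)^{1+\kappa}|v|_R.\qquad\square$$

We now allow variable coefficients and a right hand side. The quotient $u/s$ may then be unbounded, so we iterate an estimate for the distance from $u$ to the multiples of $s$.

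**Lemma 2.4.** *There is $R_1\in(0,1]$ with the following property. Let $\xi\in\partial\Omega$ and $R\le R_1$. Let $u\in H_0^1(\Omega)$ be bounded in $\Omega_R(\xi)$ and solve $Lu=f\in L^p$ there. Then for $\rho\le R$*
$$\mathcal E(\rho):=\min_{c\in\mathbb R}|u-cs|_\rho\le C(\rho/R)^{1+\gamma}\big(|u|_R+R^{2-n/p}\|f\|_{L^p(\Omega_R(\xi))}\big).$$

*Proof.* Take $R_1\le R_0/K$ so small that $Ls=0$ where $d<2KR_1$. Write $N=\|f\|_{L^p(\Omega_R(\xi))}$. Fix $\rho\le R$ and choose $v=u-cs$ with $|v|_\rho=\mathcal E(\rho)$.

Let $v_0$ and $s_0$ solve $L_\xi v_0=L_\xi s_0=0$ in $\Omega_{\rho/2}(\xi)$, with $v_0-v$ and $s_0-s$ in $H_0^1(\Omega_{\rho/2}(\xi))$. By the maximum principle, $|v_0|_{\rho/2}\le \mathcal E(\rho)$ and $s_0>0$.

Test the equations for $v$ and $v_0$ with $v-v_0$. Since $|A-A(\xi)|\le C\rho$ on $B_\rho(\xi)$, we get

$$\|\nabla(v-v_0)\|_2\le C\rho\big(\|\nabla v\|_{L^2(\Omega_{\rho/2}(\xi))}+\|f\|_{L^2(\Omega_{\rho}(\xi))}\big).$$

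The same computation applies to $s$. The inequalities of Poincaré and Caccioppoli then give

$$\rho^{-n/2}\|v-v_0\|_2\le C\big(\rho\, \mathcal E(\rho)+\rho^{2-n/p}N\big),\qquad \rho^{-n/2}\|s-s_0\|_2\le C\rho\,|s|_\rho. \tag{2.7}$$

By (D2) and (2.3), we have $s\ge|s|_\rho/C$ on a ball of radius $\rho/(4KM)$ inside $\Omega_{\rho/2K}(\xi)$. If $R_1$ is small, (2.7) thus implies $|s_0|_{\rho/2K}\ge|s|_\rho/C$.

Let $\vartheta\le1/(4K)$. Lemma 2.3 provides a number $c'$ with

$$|c'|\,|s|_\rho\le C\mathcal E(\rho),\qquad |v_0-c's_0|_{2\vartheta\rho}\le C\vartheta^{1+\kappa}\mathcal E(\rho).$$

Applying (2.5) to $v-c's$ and using (2.7), we find

$$\mathcal E(\vartheta\rho)\le C\big(\vartheta^{1+\kappa}+\vartheta^{-n/2}\rho\big)\mathcal E(\rho)+C\vartheta^{-n/2}\rho^{2-n/p}N,$$

with $C$ independent of $\vartheta$. Since $\gamma<\kappa$, we can choose first $\vartheta$ and then $R_1$ so that the factor in front of $\mathcal E(\rho)$ is at most $\frac12\vartheta^{1+\gamma}$.

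Because $2-n/p\ge1+\gamma$, the numbers $a_j=\vartheta^{-j(1+\gamma)}\mathcal E(\vartheta^jR)$ satisfy $a_{j+1}\le\frac12a_j+CR^{2-n/p}N$. Together with $a_0\le|u|_R$ and the monotonicity of $\mathcal E$, this proves the claim. $\square$

*Proof of Theorem 2.1.* Part (a) follows from Lemma 2.4 with $R=R_1$. For $\rho>R_1$ we take $c=0$.

For (b) and (c) we derive a local estimate. Let $[\,\cdot\,]_{\gamma,B}$ denote the Hölder seminorm on $B$. By Harnack's inequality and interior estimates,

$$d(x)\,|\nabla\log s(x)|+d(x)^{1+\gamma}[\nabla\log s]_{\gamma,B_{d(x)/2}(x)}\le C\qquad(x\in\Omega). \tag{2.8}$$

Let $x_0\in\mathbb R^n$ and $R\le\operatorname{diam}\Omega$. Suppose that $u\in H_0^1(\Omega)$ solves $Lu=f\in L^p$ in $\Omega\cap B_{2R}(x_0)$, and set

$$N=R^{-n/2}\|\nabla u\|_2+R^{1-n/p}\|f\|_{L^p(\Omega\cap B_{2R}(x_0))}.$$

For $x\in\Omega\cap B_R(x_0)$ put $\delta=\delta(x)=\min(d(x),R)$ and $B=B_{\delta/2}(x)$. We claim that some $v=u-cs$ satisfies

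$$\sup_B\Big(\frac{|v|}{d(x)}+|\nabla v|\Big)+\delta^\gamma[\nabla v]_{\gamma,B}\le C(\delta/R)^\gamma N. \tag{2.9}$$

Let $R'=\min(R/4,R_1)$, which is comparable to $R$. If $2d(x)>R'$, then $\delta$ is comparable to $R$ and we take $v=u$. The interior estimate bounds the two gradient terms, and Hardy's inequality then bounds $|u|/d(x)$.

If $2d(x)\le R'$, let $\xi$ be a boundary point nearest to $x$. Then $|u|_{R'}\le CRN$ by (2.5) and Hardy's inequality. Lemma 2.4 yields $v=u-cs$ with $|v|_{2\delta}\le C\delta(\delta/R)^\gamma N$. The interior estimate in $B_\delta(x)$ now gives (2.9).

We have $V:=\nabla_su=\nabla v-v\nabla\log s$. Hence (2.8) and (2.9) imply

$$|V(x)|\le C(\delta/R)^\gamma N,\qquad [V]_{\gamma,B}\le CR^{-\gamma}N.$$

Extend $V$ and $\delta$ by zero outside $\Omega$. For $x,y\in B_R(x_0)$, use the second bound if $2|x-y|<\max(\delta(x),\delta(y))$, and the first bound otherwise. This shows

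$$[V]_{\gamma,B_R(x_0)}\le CR^{-\gamma}N. \tag{2.10}$$

Taking $x_0\in\Omega$ and $R=\operatorname{diam}\Omega$ proves (b).

For $t=2$, part (c) follows from (2.8) and Hardy's inequality. Let $t>2$, and let $B$ now be any ball of radius $\rho$ that meets $\Omega$. Split $F$ into $F_0=F1_{2B}$ and $F_j=F1_{2^{j+1}B\setminus2^jB}$, $j\ge1$, with corresponding fields $V_j$. The case $t=2$ gives

$$|B|^{-1}\int_B|V_0|\le C\rho^{-n/2}\|F_0\|_2.$$

If $j\ge1$ and $F_j\ne0$, then $2^{j-1}\rho\le\operatorname{diam}\Omega$. So (2.10) applies with $f=0$ and $R=2^{j-1}\rho$, and gives

$$\operatorname{osc}_BV_j\le C2^{-j\gamma}(2^j\rho)^{-n/2}\|F_j\|_2 .$$

Summing over $j$, we obtain $V^\#\le C(\mathcal M|F|^2)^{1/2}$, where $V^\#$ is the sharp function and $\mathcal M$ is the Hardy–Littlewood maximal operator. Since $V\in L^2(\mathbb R^n)$, the inequality $\|V\|_t\le C\|V^\#\|_t$ of [11] applies. The maximal theorem in $L^{t/2}$ completes the proof. $\square$

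**Remark 2.1.** The exponent is asymptotically sharp for small $\kappa$. Consider the Laplacian at a planar corner of angle $\omega\in(\pi,2\pi)$, where the exterior density is $\kappa=1-\omega/2\pi$. The sign-changing solution $\rho^{2\pi/\omega}\sin(2\pi\theta/\omega)$ shows that (2.1) fails for $\gamma>\kappa/(1-\kappa)$.

For the Laplacian and bounded data, the endpoint $\gamma=0$ requires no regularity of the boundary.

**Proposition 2.5.** *Let $\Omega\subset\mathbb R^n$ be any bounded open set, let $L=-\Delta$, and let $\tau=u_1$ be the torsion function. There is a constant $C_n$, depending only on $n$, such that for all $f\in L^\infty(\Omega)$*
$$\Big\|\nabla u_f-\frac{u_f}\tau\nabla\tau\Big\|_\infty\le C_n\|\tau\|_\infty^{1/2}\|f\|_\infty .$$

*Proof.* Under exhaustion of $\Omega$ by smooth open sets, the solutions converge in $C^1_{\rm loc}(\Omega)$. We may therefore assume that $\Omega$ is smooth and, by scaling, that $\|\tau\|_\infty=\|f\|_\infty=1$.

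Fix $x\in\Omega$. Then $c=u_f(x)/\tau(x)$ lies in $[-1,1]$. The function $w=(u_f-c\tau)/2$ is continuous on $\mathbb R^n$ and satisfies $w(x)=0$, $|w|\le1$ and $\Delta w^\pm\ge-1$ in $\mathbb R^n$. For such functions, Caffarelli, Jerison and Kenig [6, Theorem 1.3 and Remark 1.5] proved

$$\Phi(\rho)\le C_n\big(1+\|w\|^2_{L^2(B_1(x))}\big)^2\qquad(\rho\le1/2),$$

with $\Phi$ as in Lemma 2.2. Letting $\rho\to0$ bounds $|\nabla w(x)|$. $\square$

## 3. Existence and Regularity

The feasible set of (1.1) is closed and convex in $L^r(\Omega)$, and $\hat J$ is continuous, coercive and strictly convex. Hence (1.1) has a unique solution whenever a feasible control exists. All feasible controls lie in $I_p$, and we now study this space.

An *interior ball* at $\xi\in\partial\Omega$ is an open ball in $\Omega$ with $\xi$ on its boundary. An *exterior ball* is defined in the same way for $\mathbb R^n\setminus\overline\Omega$. We call $\xi$ *reentrant* if it has two interior balls whose centers lie in different directions from $\xi$. Consider the following condition.

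**(G)** There is $\theta\in(0,1)$ such that, for every $\xi\in\partial\Omega$ and $0<\rho\le\theta$, at least one of the following holds:

* (i) $B_\rho(\xi)$ contains a reentrant point that has an interior ball of radius $\theta\rho$;
* (ii) $\xi$ has an exterior ball of radius $\theta\rho$.

We may assume $\theta\le R_1/2$. Let $R(\xi)$ be the supremum of all $\rho\le\theta$ for which (i) fails, with $R(\xi)=0$ if there are none.

**Theorem 3.1.** *Let $\Omega$ be a bounded NTA domain satisfying (G), and let $p,\gamma$ be as in Theorem 2.1. With the dual singular functions $k_\xi$ of Lemma 3.2 below,*
$$I_p=\{f\in L^p(\Omega)\mid (f,k_\xi)=0\text{ for all reentrant }\xi\}.$$
*In particular, $I_p$ is closed. If $f\in I_p$, $x\in\Omega$ and $\xi$ is a boundary point nearest to $x$, then*
$$|\nabla u_f(x)|\le C\,(d(x)+R(\xi))^\gamma\,\|f\|_p. \tag{3.1}$$

The next two lemmas do not use (G). The first shows that an interior ball makes the coefficient in (2.1) independent of the radius.

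**Lemma 3.2.** *Let $\xi\in\partial\Omega$ have an interior ball. There is $k_\xi\in L^{p'}(\Omega)$ with the following property. If $\xi$ has an interior ball of radius $\theta\rho$, where $\rho\le R_1$ and $0<\theta\le1$, then*
$$|u_f-(f,k_\xi)\,s|_\sigma\le C_\theta\,\sigma^{1+\gamma}\|f\|_p\qquad\text{for all }\sigma\le\rho,\ f\in L^p(\Omega). \tag{3.2}$$
*Moreover $k_\xi\ge0$, and $(L\varphi,k_\xi)=0$ for all $\varphi\in C_c^\infty(\Omega)$.*

*Proof.* For $\sigma\le\rho$ there is an interior ball $B\subset\Omega_\sigma(\xi)$ at $\xi$ of radius $\theta\sigma/2$. By (2.3), $s\ge|s|_\sigma/C_\theta$ on $\frac12B$. Since $A$ is Lipschitz, Hopf's barrier applies and gives

$$s(x)\ge\frac{|s|_\sigma}{C_\theta\,\sigma}\operatorname{dist}(x,\partial B)\ \text{ in }B,\qquad\text{hence}\qquad |s|_{\sigma'}\ge\frac{\sigma'}{C_\theta\,\sigma}\,|s|_\sigma\quad(\sigma'\le\sigma). \tag{3.3}$$

Let $c_j$ be the number in (2.1) for the radius $\sigma_j=2^{-j}\rho$. Then $|c_{i+1}-c_i|\,|s|_{\sigma_{i+1}}\le C\sigma_i^{1+\gamma}\|f\|_p$. By (3.3),

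$$\sum_{i\ge j}|c_{i+1}-c_i|\,|s|_{\sigma_j}\le C_\theta\sum_{i\ge j}2^{i-j}\sigma_i^{1+\gamma}\|f\|_p\le C_\theta\,\sigma_j^{1+\gamma}\|f\|_p.$$

So $c=\lim c_j$ exists, and (3.2) holds with $c$ in place of $(f,k_\xi)$.

By (3.3), $c$ is the only number with $|u_f-cs|_\sigma=o(\sigma)$ as $\sigma\to0$. It is therefore independent of the ball and linear in $f$. For the same reason it is nonnegative if $f\ge0$, and zero if $u_f\in C_c^\infty(\Omega)$. Finally $|c|\,|s|_\rho\le C_\theta\|f\|_p$, so $f\mapsto c$ is represented by some $k_\xi\in L^{p'}(\Omega)$. $\square$

**Lemma 3.3.** *If $\xi$ is reentrant and $f\in I_p$, then $(f,k_\xi)=0$.*

*Proof.* Suppose $(f,k_\xi)\ne0$. Since $u_f$ is Lipschitz and vanishes at $\xi$, (3.2) implies $s(x)\le C|x-\xi|$.

Let $H$ be the union of the two open half-spaces obtained by blowing up the two interior balls at $\xi$. By (D2) they are not opposite, so $H$ is a wedge with angle in $(\pi,2\pi)$. Along a sequence $\sigma\to0$, the functions $s(\xi+\sigma x)/\sigma$ converge locally uniformly in $H$ to a solution of $L_\xi s_*=0$ with $0\le s_*\le C|x|$. By (3.3), $s_*$ is not identically zero, so it is positive.

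After a linear change of variables, $s_*$ is harmonic in a wedge of angle $\omega>\pi$. The first homogeneity exponent of this wedge is $\pi/\omega<1$. Exhausting its cross section, we find a smooth subcone $H'$, with cross section compactly contained in that of the wedge, that carries a positive harmonic function $h$ with zero boundary values and degree of homogeneity less than one.

The maximum principle in $H'\cap B_1(0)$ gives $s_*\ge\varepsilon h$ for some $\varepsilon>0$. This contradicts $s_*\le C|x|$ near the origin. $\square$

*Proof of Theorem 3.1.* One inclusion is Lemma 3.3. Conversely, let $(f,k_\zeta)=0$ for all reentrant $\zeta$. Set $u=u_f$, fix $\xi\in\partial\Omega$ and write $R=R(\xi)$.

If $R<\rho\le\theta$, then (i) provides a reentrant point $\zeta$ with $B_\rho(\xi)\subset B_{2\rho}(\zeta)$. Lemma 3.2 at $\zeta$ gives

$$|u|_\rho\le C\rho^{1+\gamma}\|f\|_p. \tag{3.4}$$

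For $\rho>\theta$ this follows from the bound on $\|u\|_\infty$. Hence (3.4) holds for all positive $\rho\ge R$.

If $R>0$, then (ii) provides an exterior ball $B_\sigma(y)$ at $\xi$ with $\sigma=\theta R/3$. The annulus $U=B_{2\sigma}(y)\setminus\overline{B_\sigma(y)}$ satisfies $\Omega_\sigma(\xi)\subset U\subset B_R(\xi)$. Let $w$ solve $Lw=|f|$ in $U$, with $w=0$ on the inner sphere and $w=|u|_R$ on the outer sphere. Then $|u|\le w$ in $\Omega\cap U$ by the maximum principle. The scaled $W^{2,p}$ estimate and (3.4) yield

$$\|\nabla w\|_{L^\infty(U)}\le C\big(\sigma^{-1}|u|_R+\sigma^{1-n/p}\|f\|_p\big)\le CR^\gamma\|f\|_p .$$

Thus $|u|_\rho\le C\rho R^\gamma\|f\|_p$ for $\rho\le\sigma$.

Combining the two ranges, we have $|u|_\rho\le C\rho(\rho+R)^\gamma\|f\|_p$ for all $\rho>0$. With $\rho=2d(x)$, the interior gradient estimate gives (3.1). In particular $f\in I_p$. $\square$

**Remark 3.1.** Condition (G) holds in the following cases.

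*(a) Convex domains, and NTA domains with a uniform exterior ball condition.* Here (ii) always holds.

*(b) Curvilinear Lipschitz polyhedra.* By this we mean domains that are locally $C^2$ diffeomorphic to the epigraph of a function $\phi$ that is piecewise affine on a finite triangulation. Up to a change of $\theta$, condition (G) is local and invariant under such maps, so it suffices to consider the epigraph. Take the ball of radius $\varepsilon\rho$ about the projection of $\xi$, with $\varepsilon$ small and fixed.

If this ball meets no $(n-2)$-simplex across which $\phi$ has a concave kink, then $\phi$ is convex on it, and (ii) holds. If it meets such a simplex at a point $y$, contract the two adjacent $(n-1)$-simplices towards $y$ by a factor proportional to $\rho$. This gives a ball in $B_\rho(\xi)$, of radius comparable to $\rho$ and centered on the edge, in which the domain is a reentrant wedge. So (i) holds.

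*(c) The von Koch snowflake.* The reentrant vertices of the $m$th approximating polygon remain on the boundary and are $C3^{-m}$-dense in it. Each has an interior sector of angle $4\pi/3$ and radius comparable to $3^{-m}$. Thus (i) always holds. By (3.1), for every $f\in I_p$ the gradient of $u_f$ tends to zero on the whole boundary.

For the Laplacian, closedness also holds when edges degenerate, for instance when an edge angle passes through $\pi$. The following argument adapts the integration by parts used for convex domains in [14, Section 3.1] and [20].

**Proposition 3.4.** *Let $L=-\Delta$ and let $\Omega$ be a bounded Lipschitz domain. Let $S\subset\partial\Omega$ be compact with $\mathcal H^{n-2}(S)<\infty$. Suppose that $\partial\Omega\setminus S$ is smooth, and that the sum $H$ of its principal curvatures (positive for a ball) satisfies $H\ge-H_0$ for some $H_0\ge0$. Then $I_t$ is closed in $L^t(\Omega)$ for every $t\in(n,\infty)$.*

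*Proof.* Let $f\in I_t$, $u=u_f$ and $w=|\nabla u|^2$. The field $D^2u\nabla u-\Delta u\nabla u$ has divergence $|D^2u|^2-f^2$ and outer normal component $-Hw$. Hence, for Lipschitz $\eta\ge0$ vanishing near $S$,

$$\int_\Omega\eta|D^2u|^2+\frac12\int_\Omega\nabla w\cdot\nabla\eta\le\int_\Omega\big(\eta f^2-f\,\nabla u\cdot\nabla\eta\big)+H_0\int_{\partial\Omega}w\eta. \tag{3.5}$$

This is first obtained for smooth $f$. It extends to our $f$ by approximation, using the $W^{2,t}$ estimate away from $S$.

The set $S$ has capacity zero. So there are Lipschitz functions $0\le\chi_j\le1$, vanishing near $S$, with $\chi_j\to1$ a.e. and $\|\nabla\chi_j\|_2\to0$. Take $\eta=\chi_j^2$ in (3.5), and use $|\nabla w|\le2\|\nabla u\|_\infty|D^2u|$ with Young's inequality. This shows $D^2u\in L^2(\Omega)$, and hence $w\in H^1(\Omega)$.

Replacing $\eta$ by $\eta\chi_j$ and letting $j\to\infty$, we obtain (3.5) for all Lipschitz $\eta\ge0$. By density it holds for all nonnegative $\eta\in H^1(\Omega)\cap L^\infty(\Omega)$.

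Thus $w$ is a weak subsolution of a Robin problem. The boundary integral is at most $\int_\Omega\operatorname{div}(w\eta X)$, where $X$ is a smooth field with outer normal component at least one. Moser's iteration, as in [13, Theorem 8.15] but with the Sobolev inequality for $H^1(\Omega)$, gives

$$\|\nabla u\|_\infty^2\le C\big(\|w\|_2+\|f^2\|_{t/2}+\|f\nabla u\|_t\big)\le C\big(\|f\|_t^2+\|f\|_t\|\nabla u\|_\infty\big).$$

Therefore $\|\nabla u_f\|_\infty\le C\|f\|_t$ on $I_t$, which implies that $I_t$ is closed. $\square$

## 4. Optimality Conditions

Let $W=\{u_f\mid f\in I_p\}$. Gradients of functions in $W$ are continuous in $\Omega$, but need not be continuous on $\overline\Omega$, even if $\Omega$ is convex. For example, take $L=-\Delta$ and a convex domain given near the origin by $x_3>x_1^2|x_2|+x_1^2+x_2^2$. Then $\nabla s$ tends to zero at the edge points with $x_1\ne0$, but by Hopf's lemma not at the origin. So the multiplier cannot simply be paired with $\nabla\bar u\cdot\nabla\varphi$ on $\overline\Omega$, as it is in [7, 24].

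For a feasible control $\bar q$ with state $\bar u$, define the compact *active set*

$$\mathcal A=\Big\{\xi\in\overline\Omega\ \Big|\ \limsup_{\Omega\ni x\to\xi}|\nabla\bar u(x)|^2=\psi\Big\}.$$

Call a sequence $x_j\in\Omega$ *active* if $|\nabla\bar u(x_j)|^2\to\psi$. For $\varphi\in W$ set

$$
T\varphi(\xi)=\begin{cases}\nabla\bar u(\xi)\cdot\nabla\varphi(\xi),&\xi\in\mathcal A\cap\Omega,\\[4pt]
\psi\,\sup\big\{\limsup_j\varphi(x_j)/\bar u(x_j)\ \big|\ x_j\to\xi\text{ active}\big\},&\xi\in\mathcal A\cap\partial\Omega.\end{cases}
$$

On the boundary, only the values of $\varphi$ enter, and not its derivatives.

**Theorem 4.1.** *Let $\Omega$ be a bounded NTA domain. Assume that some $\hat q\in Q^{\rm ad}$ satisfies $\|\nabla u_{\hat q}\|_\infty^2<\psi$, and let $\bar q$ be feasible.*

*(a) The control $\bar q$ solves (1.1) if and only if there is a finite Radon measure $\bar\mu\ge0$ on $\mathcal A$ such that*
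$$(\bar u-u^d,u_q-\bar u)+\alpha(|\bar q|^{r-2}\bar q,q-\bar q)+\int_{\mathcal A}T(u_q-\bar u)\,d\bar\mu\ge0\qquad\forall q\in Q^{\rm ad}\cap I_p. \tag{4.1}$$

*(b) Assume in addition that $I_t$ is closed in $L^t(\Omega)$ for every $t\in(n,\infty)$, as it is in Theorem 3.1 and Proposition 3.4. Then, for $\varphi\in W$ and $\xi\in\mathcal A\cap\partial\Omega$, the quotient $\varphi/\bar u$ has the same limit $[\varphi/\bar u](\xi)$ along all active sequences tending to $\xi$. Moreover, $\bar q$ solves (1.1) if and only if there are a finite Radon measure $\bar\mu\ge0$ on $\mathcal A$ and a function $\bar z\in L^{p'}(\Omega)$ such that*

$$
\begin{aligned}
&(L\varphi,\bar z)=(\bar u-u^d,\varphi)+\int_{\mathcal A\cap\Omega}\nabla\bar u\cdot\nabla\varphi\,d\bar\mu+\psi\int_{\mathcal A\cap\partial\Omega}[\varphi/\bar u]\,d\bar\mu&&\forall\varphi\in W,\\
&(\alpha|\bar q|^{r-2}\bar q+\bar z,\,q-\bar q)\ge0&&\forall q\in Q^{\rm ad}\cap I_p.
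\end{aligned}\tag{4.2}
$$

We prepare the proof with two consequences of Theorem 2.1.

**Lemma 4.2.** *Let $\varphi\in W$, and let $x_j\to\xi\in\partial\Omega$ be active. Then $\bar u(x_j)\ne0$ for large $j$, and*
$$\nabla\bar u(x_j)\cdot\nabla\varphi(x_j)-\psi\,\varphi(x_j)/\bar u(x_j)\to0.$$
*Consequently, for every $\xi\in\mathcal A$, $T\varphi(\xi)$ is the largest limit of $\nabla\bar u\cdot\nabla\varphi$ along active sequences tending to $\xi$. The function $T\varphi$ is bounded and upper semicontinuous.*

*Proof.* By Theorem 2.1(b), $(\bar u/s)\nabla s=\nabla\bar u+o(1)$ along the sequence. The length of this vector tends to $\sqrt\psi$, so $\bar u(x_j)\ne0$ for large $j$. Applying the theorem to $\varphi$ as well, we get

$$\nabla\varphi=\frac\varphi{\bar u}\,\frac{\bar u}s\nabla s+o(1)=\frac\varphi{\bar u}\,\big(\nabla\bar u+o(1)\big)+o(1).$$

Since $\nabla\varphi$ is bounded, $\varphi/\bar u$ is bounded along the sequence. Taking the scalar product with $\nabla\bar u$ proves the first claim. The description of $T\varphi$ and its boundedness follow at once, and upper semicontinuity follows by a diagonal argument. $\square$

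**Lemma 4.3.** *Assume that $I_t$ is closed for every $t\in(n,\infty)$. Then there is $\beta>0$ such that, for $\varphi\in W$ and $\xi\in\mathcal A\cap\partial\Omega$, a unique number $\lambda$ satisfies*
$$|\nabla\varphi(x)-\lambda\nabla\bar u(x)|=O(|x-\xi|^\beta)\qquad(\Omega\ni x\to\xi).$$

*Proof.* In this proof, constants may depend on $\varphi$ and $\bar u$. By the closed graph theorem,

$$\|\nabla u_f\|_\infty\le C_t\|f\|_t\qquad(f\in I_t). \tag{4.3}$$

For $\rho\le1$, let $c_1$ and $c_2$ be the numbers in (2.1) for $\varphi$ and $\bar u$. Choose a unit vector $(\lambda_1,\lambda_2)$ with $\lambda_1c_1+\lambda_2c_2=0$. The singular term cancels in $w=\lambda_1\varphi+\lambda_2\bar u$, so $|w|_\rho\le C\rho^{1+\gamma}$.

Caccioppoli's inequality gives $\|\nabla w\|_{L^2(\Omega_{\rho/2}(\xi))}\le C\rho^{n/2+\gamma}$. Since $\nabla w$ is bounded, it follows that

$$\|\nabla w\|_{L^t(\Omega_{\rho/2}(\xi))}\le C\rho^{(n+2\gamma)/t}.$$

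Let $\eta\in C_c^\infty(B_{\rho/2}(\xi))$ be a standard cutoff function equal to one on $B_{\rho/4}(\xi)$. Then $\eta w$ is Lipschitz, and $L(\eta w)=\eta Lw-2A\nabla\eta\cdot\nabla w+wL\eta$. For $n<t<p$, (4.3) yields

$$\sup_{\Omega_{\rho/4}(\xi)}|\nabla w|\le C\big(\rho^{n/t-n/p}+\rho^{(n+2\gamma)/t-1}+\rho^{n/t+\gamma-1}\big).$$

Fix $t$ so close to $n$ that all three exponents are positive, and let $\beta$ be the smallest of them.

Because $\xi\in\mathcal A$, the supremum of $|\nabla\bar u|$ over every $\Omega_\sigma(\xi)$ equals $\sqrt\psi$. Hence $|\lambda_2|\sqrt\psi\le|\lambda_1|\|\nabla\varphi\|_\infty+C\rho^\beta$, and $|\lambda_1|$ is bounded away from zero for small $\rho$. With $\lambda(\rho)=-\lambda_2/\lambda_1$ we obtain

$$|\nabla\varphi-\lambda(\rho)\nabla\bar u|\le C\rho^\beta\qquad\text{in }\Omega_{\rho/4}(\xi).$$

Comparing two radii $\sigma\le\rho$ gives $|\lambda(\sigma)-\lambda(\rho)|\sqrt\psi\le C\rho^\beta$. So $\lambda=\lim_{\rho\to0}\lambda(\rho)$ exists and has the stated property. It is unique because $\nabla\bar u$ does not tend to zero at $\xi$. $\square$

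*Proof of Theorem 4.1.* (a) If $q$ is feasible, then $\nabla\bar u\cdot\nabla(u_q-\bar u)\le\psi-|\nabla\bar u|^2$ in $\Omega$. By Lemma 4.2, $T(u_q-\bar u)\le0$. Thus (4.1) implies $\hat J'(\bar q)(q-\bar q)\ge0$, and $\bar q$ is optimal by convexity.

Conversely, let $\bar q$ be optimal. The map $q\mapsto\frac12(|\nabla u_q|^2-\psi)$ is convex from $Q^{\rm ad}\cap I_p$ into the space $C_b(\Omega)$ of bounded continuous functions. Its value at $\hat q$ lies in the interior of the negative cone. By the multiplier theorem for convex programs [19, Section 8.3], there is a positive $\Lambda\in C_b(\Omega)^*$ with $\Lambda(\psi-|\nabla\bar u|^2)=0$ such that $\bar q$ minimizes the Lagrangian. Differentiating along segments gives

$$\hat J'(\bar q)(q-\bar q)+\Lambda\big(\nabla\bar u\cdot\nabla(u_q-\bar u)\big)\ge0\qquad\forall q\in Q^{\rm ad}\cap I_p. \tag{4.4}$$

Let $\bar\mu$ be the measure that represents the restriction of $\Lambda$ to $C(\overline\Omega)$. Let $\varphi\in W$, and let $\eta\in C(\overline\Omega)$ satisfy $\eta>T\varphi$ on $\mathcal A$. Then for some $j\in\mathbb N$

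$$\nabla\bar u\cdot\nabla\varphi\le\eta+j\,(\psi-|\nabla\bar u|^2)\qquad\text{in }\Omega.$$

Indeed, points $x_j$ violating these inequalities would form an active sequence. By Lemma 4.2, any of its limit points $\xi\in\mathcal A$ would satisfy $T\varphi(\xi)\ge\eta(\xi)$, a contradiction.

It follows that $\Lambda(\nabla\bar u\cdot\nabla\varphi)\le\int\eta\,d\bar\mu$. For $\varphi=0$ this shows that $\bar\mu$ is supported in $\mathcal A$. For general $\varphi$, upper semicontinuity allows us to let $\eta$ decrease to $T\varphi$ on $\mathcal A$. Hence $\Lambda(\nabla\bar u\cdot\nabla\varphi)\le\int_{\mathcal A}T\varphi\,d\bar\mu$, and (4.4) implies (4.1).

(b) By Lemmas 4.2 and 4.3, the limit $[\varphi/\bar u](\xi)$ exists and equals the number $\lambda$ of Lemma 4.3. Hence $T$ is linear. By (4.3),

$$\sup_{\mathcal A}|Tu_f|\le\sqrt\psi\,\|\nabla u_f\|_\infty\le C\|f\|_p\qquad(f\in I_p).$$

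So $f\mapsto(\bar u-u^d,u_f)+\int_{\mathcal A} Tu_f\,d\bar\mu$ is a bounded linear functional on $I_p$. By the Hahn–Banach theorem it is represented by some $\bar z\in L^{p'}(\Omega)$, which is the first line of (4.2). Given this line, the second line of (4.2) is equivalent to (4.1). $\square$

**Remark 4.1.** Given $\bar\mu$, the adjoint state is unique modulo $I_p^\perp$, as in [24]. Under (G), Theorem 3.1 identifies $I_p^\perp$ as the closed span in $L^{p'}(\Omega)$ of the functions $k_\xi$ with $\xi$ reentrant. If moreover $Q^{\rm ad}=L^r(\Omega)$, then (4.2) shows that $\alpha|\bar q|^{r-2}\bar q+\bar z$ lies in this span. We do not claim that $I_t$ is closed on every Lipschitz domain. Without closedness, Theorem 2.1 and the condition (4.1) remain valid, but we have not proved (4.2).

## References

[1] N. E. Aguilera, L. A. Caffarelli, and J. Spruck, *An optimization problem in heat conduction*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 14 (1987), pp. 355–387.

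[2] M. Allen and H. Shahgholian, *A new boundary Harnack principle (equations with right hand side)*, Arch. Ration. Mech. Anal., 234 (2019), pp. 1413–1444.

[3] H. W. Alt, L. A. Caffarelli, and A. Friedman, *Variational problems with two phases and their free boundaries*, Trans. Amer. Math. Soc., 282 (1984), pp. 431–461.

[4] T. Briançon, M. Hayouni, and M. Pierre, *Lipschitz continuity of state functions in some optimal shaping*, Calc. Var. Partial Differential Equations, 23 (2005), pp. 13–32.

[5] L. Caffarelli, E. Fabes, S. Mortola, and S. Salsa, *Boundary behavior of nonnegative solutions of elliptic operators in divergence form*, Indiana Univ. Math. J., 30 (1981), pp. 621–640.

[6] L. A. Caffarelli, D. Jerison, and C. E. Kenig, *Some new monotonicity theorems with applications to free boundary problems*, Ann. of Math. (2), 155 (2002), pp. 369–404.

[7] E. Casas and L. A. Fernández, *Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state*, Appl. Math. Optim., 27 (1993), pp. 35–56.

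[8] M. Costabel and M. Dauge, *General edge asymptotics of solutions of second-order elliptic boundary value problems. I, II*, Proc. Roy. Soc. Edinburgh Sect. A, 123 (1993), pp. 109–155, 157–184.

[9] M. Dauge, *Elliptic Boundary Value Problems on Corner Domains*, Lecture Notes in Math. 1341, Springer, Berlin, 1988.

[10] K. Deckelnick, A. Günther, and M. Hinze, *Finite element approximation of elliptic control problems with constraints on the gradient*, Numer. Math., 111 (2009), pp. 335–350.

[11] C. Fefferman and E. M. Stein, *$H^p$ spaces of several variables*, Acta Math., 129 (1972), pp. 137–193.

[12] S. Friedland and W. K. Hayman, *Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions*, Comment. Math. Helv., 51 (1976), pp. 133–161.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

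[14] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[15] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet heat kernels in inner uniform domains*, Astérisque, 336 (2011).

[16] D. Jerison and C. E. Kenig, *Boundary behavior of harmonic functions in nontangentially accessible domains*, Adv. Math., 46 (1982), pp. 80–147.

[17] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

[18] V. Kozlov and V. Maz'ya, *Asymptotic formula for solutions to elliptic equations near the Lipschitz boundary*, Ann. Mat. Pura Appl. (4), 184 (2005), pp. 185–213.

[19] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[20] V. Maz'ya, *Boundedness of the gradient of a solution to the Neumann–Laplace problem in a convex domain*, arXiv:0809.2514, 2008.

[21] C. Ortner and W. Wollner, *A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state*, Numer. Math., 118 (2011), pp. 587–600.

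[22] X. Ros-Oton and D. Torres-Latorre, *New boundary Harnack inequalities with right hand side*, J. Differential Equations, 288 (2021), pp. 204–249.

[23] C. Torres-Latorre, *Parabolic boundary Harnack inequalities with right-hand side*, Arch. Ration. Mech. Anal., 248 (2024).

[24] W. Wollner, *Optimal control of elliptic equations with pointwise constraints on the gradient of the state in nonsmooth polygonal domains*, Hamburger Beiträge zur Angewandten Mathematik, Nr. 2011-11, revised April 2012.
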